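# A SHORT PROOF OF THE EIGENVALUE CHARACTERIZATION OF BOUNDARY TRUST-REGION SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adachi, Iwata, Nakatsukasa and Takeda showed that when a solution of the trust-region subproblem lies on the boundary of the ellipsoid, its Lagrange multiplier is the rightmost eigenvalue of a pencil of twice the size. We derive this theorem from one matrix identity. Expanded about the optimal multiplier, a Schur complement of the pencil is a quadratic polynomial with positive semidefinite coefficients, of which the leading one is definite and the constant one is singular. The proof needs no secular equation, diagonalization or determinant computation, and it does not distinguish the hard case from the easy one. The same identity shows when and how an eigenvector yields the solution. We also give a short proof of their construction of a solution in the hard case.

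**Key words.** Trust-region subproblem, generalized eigenvalue problem, quadratic eigenvalue problem, hard case

**AMS subject classifications.** 15A22, 65K05, 90C20

## 1. Introduction.

Given symmetric matrices $A,B\in\mathbb R^{n\times n}$ with $B$ positive definite, a vector $g\in\mathbb R^n$ and a radius $\Delta>0$, we consider the trust-region subproblem (TRS)

$$\underset{\|p\|_B\le\Delta}{\text{minimize}}\;\; g^\top p+\tfrac12p^\top Ap,\qquad \|p\|_B=\sqrt{p^\top Bp}. \tag{1.1}$$

Its global minimizers are described by a classical result of Gay [5] and Moré and Sorensen [8], which we quote in the form used in [1].

THEOREM 1.1. *The solutions of* (1.1) *are exactly the vectors $p_*$ that satisfy, for some $\lambda_*\ge0$,*

$$\|p_*\|_B\le\Delta,\qquad (A+\lambda_*B)p_*=-g,\qquad \lambda_*(\Delta-\|p_*\|_B)=0,\qquad A+\lambda_*B\succeq0. \tag{1.2}$$

We call such a pair $(\lambda_*,p_*)$ a *boundary solution* if $\|p_*\|_B=\Delta$. Otherwise $\lambda_*=0$, and $p_*$ solves the linear system $Ap=-g$.

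The main theorem of Adachi, Iwata, Nakatsukasa and Takeda [1, Thm. 3.2] says that the multiplier of a boundary solution is the largest real eigenvalue of two explicit pencils, of sizes $2n+1$ and $2n$. They go on to show that it is the rightmost finite eigenvalue in $\mathbb C$, and that an eigenvector generically yields $p_*$. For $B=I$ the connection goes back to Forsythe and Golub [2] and Gander, Golub and von Matt [4]. The arguments known to us are of three kinds.

1. *Analysis of the secular equation.* One diagonalizes $(A,B)$ and studies the zeros of the rational function that equals $\|(A+\lambda B)^{-1}g\|_B^2-\Delta^2$ for real $\lambda$. This is the route of [1]; see also [9]. The "hard case", in which $A+\lambda_*B$ is singular, needs its own argument.
2. *Passing between eigenvectors and stationary points.* One turns a stationary point into an eigenvector of a quadratic eigenvalue problem, turns a hypothetical larger real eigenvalue back into a stationary point, and reaches a contradiction. Zhou, Bai and Li [11] carry this out in detail, building on [3, 4].
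3. *Variational principles.* Lampe and Voss [7] use a variational characterization of eigenvalues of nonlinear eigenproblems to show that the same quadratic problem has a real rightmost eigenvalue.

Our proof also uses this quadratic problem, but expands it about $\lambda_*$. The constant term then turns out to be a singular Gram matrix, built explicitly from $p_*$ (Lemma 2.1). Its singularity makes $\lambda_*$ an eigenvalue, its semidefiniteness excludes eigenvalues further right, and its null space gives the formula for $p_*$.

The theorems proved here are those of [1], and the quadratic eigenvalue problem is that of [4]. To locate the eigenvalues we use the standard argument for the stability of a damped vibrating system; see Tisseur and Meerbergen [10]. Our contribution is the identity that makes this argument applicable, which we have not seen used for this purpose. No result of [1] is invoked. As in [1, Thm. 3.2], the conditions (1.2) are the hypothesis of the main theorem, so Theorem 1.1 serves only to relate them to (1.1).

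Section 2 proves the main theorem and the eigenvector formula. Section 3 constructs a solution in the hard case. Section 4 compares the proofs with earlier ones, and Section 5 contains some remarks.

**Notation.** We write $X\succeq0$ ($X\succ0$) for a positive semidefinite (definite) matrix, $\mathcal N(X)$ for the null space, and $y^*$ for the conjugate transpose. A finite eigenvalue of a matrix polynomial $P$ is a number $\lambda\in\mathbb C$ at which $P(\lambda)$ is singular. The eigenvalues of the pencil $A+\lambda B$ are real, and $\mu_n$ denotes the largest. We allow $g=0$.

## 2. Eigenvalue characterization of boundary solutions.

Throughout, we write

$$H:=A+\lambda_*B.$$

A boundary solution thus satisfies $Hp_*=-g$, $\;p_*^\top Bp_*=\Delta^2$ and $H\succeq0$. This section uses no other property of it.

**2.1. The pencils and their Schur complement.** The pencils of [1] are

$$M(\lambda)=\begin{bmatrix}\Delta^2&0&g^\top\\0&-B&A+\lambda B\\ g&A+\lambda B&O\end{bmatrix},\qquad \tilde M(\lambda)=\begin{bmatrix}-B&A+\lambda B\\A+\lambda B&-gg^\top/\Delta^2\end{bmatrix}.$$

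We also define

$$Q(\lambda):=(A+\lambda B)B^{-1}(A+\lambda B)-\frac{gg^\top}{\Delta^2}.$$

In each pencil, solve the first block row for the first unknown and substitute into the last row. For every $\lambda\in\mathbb C$ this gives

$$M(\lambda)\begin{bmatrix}t\\y_1\\y_2\end{bmatrix}=0\iff t=-\frac{g^\top y_2}{\Delta^2}\ \text{ and }\ \tilde M(\lambda)\begin{bmatrix}y_1\\y_2\end{bmatrix}=0, \tag{2.1}$$

$$\tilde M(\lambda)\begin{bmatrix}y_1\\y_2\end{bmatrix}=0\iff By_1=(A+\lambda B)y_2\ \text{ and }\ Q(\lambda)y_2=0. \tag{2.2}$$

Since $t$ and $y_1$ are linear functions of $y_2$, the polynomials $M$, $\tilde M$ and $Q$ have the same finite eigenvalues, and the associated eigenvectors correspond one-to-one.

**2.2. Locating $\lambda_*$.** The proof rests on the following identity.

LEMMA 2.1. *Suppose that $Hp_*=-g$ and $p_*^\top Bp_*=\Delta^2$. Then the matrix $R:=H+Bp_*g^\top/\Delta^2$ is singular, and*

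$$Q(\lambda_*+s)=s^2B+2sH+R^\top B^{-1}R\qquad\text{for all }s\in\mathbb C. \tag{2.3}$$

*Proof.* We have $p_*\ne0$ and $p_*^\top R=-g^\top+g^\top=0$, so $R$ is singular. Multiplying out,

$$R^\top B^{-1}R=HB^{-1}H+\frac{Hp_*g^\top+gp_*^\top H}{\Delta^2}+\frac{p_*^\top Bp_*}{\Delta^4}\,gg^\top=HB^{-1}H-\frac{gg^\top}{\Delta^2}.$$

Together with $(H+sB)B^{-1}(H+sB)=s^2B+2sH+HB^{-1}H$, this is (2.3). ∎

When $H\succeq0$, the right-hand side of (2.3) is singular for $s=0$ and positive definite for every $s>0$. This already proves that $\lambda_*$ is the largest real eigenvalue. A few more lines cover the nonreal eigenvalues as well, so the next theorem contains both Theorem 3.2 and Proposition 3.4 of [1].

THEOREM 2.2. *Let $(\lambda_*,p_*)$ be a boundary solution. Then $\lambda_*$ is an eigenvalue of $M(\lambda)$ and $\tilde M(\lambda)$, and all their other finite eigenvalues have real part strictly less than $\lambda_*$. In particular, $\lambda_*$ is the largest finite real eigenvalue of both pencils. Moreover, $\lambda_*\ge\mu_n$.*

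*Proof.* By (2.1) and (2.2) it suffices to consider $Q$. The matrix $Q(\lambda_*)=R^\top B^{-1}R$ is singular, so $\lambda_*$ is an eigenvalue.

Let $Q(\lambda_*+s)y=0$ with $s\ne0$ and $y\ne0$. If $Hy$ were zero, then so would be $g^\top y=-p_*^\top Hy$ and $Ry$, and (2.3) would give $s^2By=0$, which is impossible. Since $H\succeq0$, it follows that $y^*Hy>0$. Taking the real part of $s^{-1}y^*Q(\lambda_*+s)y=0$ and using (2.3), we obtain

$$(\operatorname{Re}s)\left(y^*By+\frac{(Ry)^*B^{-1}(Ry)}{|s|^2}\right)=-2\,y^*Hy<0.$$

The second factor on the left is positive, so $\operatorname{Re}s<0$.

Finally, take $v\ne0$ with $(A+\mu_nB)v=0$. Then $0\le v^*Hv=(\lambda_*-\mu_n)\,v^*Bv$, so $\lambda_*\ge\mu_n$. ∎

**2.3. Recovering $p_*$.** The constant term of (2.3) also determines the eigenvectors. With the correspondence (2.1), the next statement contains Theorem 3.3 and Proposition 4.1 of [1].

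THEOREM 2.3. *Let $(\lambda_*,p_*)$ be a boundary solution, and let $\left[\begin{smallmatrix}y_1\\y_2\end{smallmatrix}\right]$ be any eigenvector of $\tilde M(\lambda)$ for $\lambda_*$. Then*

$$y_1=-\frac{g^\top y_2}{\Delta^2}\,p_*. \tag{2.4}$$

*Hence $p_*=-\Delta^2y_1/(g^\top y_2)$ if $g^\top y_2\ne0$. If $g^\top y_2=0$, then $y_1=0$, $Hy_2=0$ and $\lambda_*=\mu_n$.*

*Proof.* By (2.2) and (2.3), we have $Hy_2=By_1$ and $(Ry_2)^*B^{-1}(Ry_2)=0$. Therefore

$$0=Ry_2=B\Big(y_1+\frac{g^\top y_2}{\Delta^2}\,p_*\Big),$$

which gives (2.4). If $g^\top y_2=0$, then $y_1=0$, so $y_2\ne0$ and $Hy_2=0$. Thus $\lambda_*$ is an eigenvalue of $A+\lambda B$, and $\lambda_*\ge\mu_n$ forces $\lambda_*=\mu_n$. ∎

## 3. Constructing a solution in the "hard case".

The results of Section 2 include the hard case $\lambda_*=\mu_n$, but there (2.4) may read $0=0$. For that situation, [1, Thm. 4.3] obtains a solution from a positive definite linear system. This result is not needed for Theorem 2.2. We include it to complete the justification of the method of [1], and prove it by a $B$-orthogonal projection.

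THEOREM 3.1. *Let $(\lambda_*,p_*)$ be a boundary solution with $\lambda_*=\mu_n$. Let the columns of the real matrix $V$ form a basis of $\mathcal N(H)$ with $V^\top BV=I$, and let $\alpha>0$. Then $G:=H+\alpha BVV^\top B$ is positive definite, and $q:=-G^{-1}g$ is the solution of $Hp=-g$ of least $B$-norm. For each real nonzero $v\in\mathcal N(H)$, there is an $\eta\in\mathbb R$ such that $q+\eta v$ solves* (1.1).

*Proof.* Both terms of $x^\top Gx=x^\top Hx+\alpha\|V^\top Bx\|_2^2$ are nonnegative. If both vanish, then $x=Vc$ with $c=V^\top Bx=0$. Hence $G\succ0$.

The vector $q':=p_*-VV^\top Bp_*$ satisfies $Hq'=-g$ and $V^\top Bq'=0$. Thus $Gq'=-g$, and so $q'=q$. The solutions of $Hp=-g$ are therefore the vectors $q+w$ with $w\in\mathcal N(H)$, and

$$\|q+w\|_B^2=\|q\|_B^2+\|w\|_B^2.$$

This shows that $q$ has the least norm, and in particular $\|q\|_B\le\|p_*\|_B=\Delta$. With $\eta=(\Delta^2-\|q\|_B^2)^{1/2}/\|v\|_B$, the pair $(\lambda_*,q+\eta v)$ satisfies (1.2), and Theorem 1.1 applies. ∎

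## 4. Comparison with existing proofs.

**4.1. The proof of Adachi, Iwata, Nakatsukasa and Takeda.** The table lists the steps taken in [1] and what replaces them here.

| Result in [1] | Argument in [1] | Argument here |
|---|---|---|
| Lemma 3.1: boundary multipliers are eigenvalues | Determinant computation, with singular $A+\lambda B$ treated separately | $p_*^\top R=0$ |
| Theorem 3.2: $\lambda_*$ is the largest real one | Simultaneous diagonalization and monotonicity of the secular function; the hard case uses a norm formula from the proof of Theorem 4.3 | (2.3) is positive definite for $s>0$ |
| Proposition 3.4: $\lambda_*$ is rightmost | Imaginary part of the secular function, with the hard case treated separately | Real part of one scalar equation |
| Theorem 3.3 and Proposition 4.1: eigenvectors | Block equations if $g^\top y_2\ne0$, diagonalization otherwise | $Ry_2=0$ |

The first row holds at every stationary point on the boundary, as in [1], because Lemma 2.1 does not assume $H\succeq0$.

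**4.2. Other proofs.** The proof in [11, Lemmas 2.4–2.6] is for $B=I$ and $g\ne0$. It locates the optimal multiplier by an eigendecomposition and a case analysis, and then converts between stationary points and eigenvectors in both directions. Two multipliers can also be compared without diagonalization, by a Cauchy–Schwarz argument in the manner of Gander [3]; see [11, Lemma 2.1]. This is the closest relative of Lemma 2.1 that we know. Even with that shortcut, the two conversions remain, one of them split according to whether $A+\lambda I$ is singular. Nonreal eigenvalues also need a further argument, since they do not correspond to stationary points. Identity (2.3) replaces both conversions and applies to real and nonreal eigenvalues alike.

Lampe and Voss [7] work, as we do, with the quadratic forms $y^*Q(\lambda)y$. They obtain the extreme eigenvalue from the variational theory of nonlinear eigenproblems. Here that theory is unnecessary, because the vector $p_*$ in the hypothesis provides an explicit factorization of $Q(\lambda_*)$.

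## 5. Discussion.

The matrix $R$ has a geometric meaning. Substituting $g=-Hp_*$ gives $R=(I-Bp_*p_*^\top/\Delta^2)H$, where the first factor is a projector of rank $n-1$. For real $y$ and $z=B^{-1}Hy$,

$$y^\top Q(\lambda_*)y=\|z\|_B^2-\frac{(p_*^\top Bz)^2}{\|p_*\|_B^2}.$$

The semidefiniteness of $Q(\lambda_*)$ is thus the Cauchy–Schwarz inequality in the $B$-inner product, and (2.4) is its equality case.

This form of $R$ also yields the known fact (cf. [6]) that $\lambda_*$ is a simple eigenvalue when $\lambda_*>\mu_n$. In that case $H\succ0$, so $Q(\lambda_*)$ is positive semidefinite of rank $n-1$, and its adjugate is positive semidefinite and nonzero. By (2.3) and Jacobi's formula, the derivative of $\det Q$ at $\lambda_*$ is $2\operatorname{tr}\big(H\operatorname{adj}Q(\lambda_*)\big)>0$. The claim follows since $\det M(\lambda)=\Delta^2\det\tilde M(\lambda)=\Delta^2\det(-B)\det Q(\lambda)$.

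Finally, Section 2 never uses the sign of $\lambda_*$. Theorems 2.2 and 2.3 therefore hold for any real pair with $Hp_*=-g$, $\|p_*\|_B=\Delta$ and $H\succeq0$. These are the optimality conditions when the constraint in (1.1) is replaced by $\|p\|_B=\Delta$.
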